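\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fc}{\mathfrak c}
\newcommand{\hE}{\widehat E}
\newcommand{\hf}{\widehat f}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\topr}{\overset{\PP}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
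\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Fitted empirical spectral processes for\\ stationary state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an equidistantly sampled L\'evy-driven state space model, the limit of the empirical spectral process contains a term built from the fourth cumulant of the driving process. We ask what becomes of this term when the spectral density is replaced by its Whittle fit. For a class of families which includes multivariate CARMA$(p,p-1)$ models it cancels exactly, although the sampled process is only a weak ARMA process. For these families the fitted process has the same limit as in the Brownian case if and only if the truncated variance $\ell$ of the L\'evy process satisfies $\ell(x^2)/\ell(x)\to1$. In particular, a finite variance suffices. Models with differentiable paths behave differently. For a CARMA$(p,q)$ model with $q<p-1$, a Gaussian term of rank exactly $p-q-1$ survives. The Grenander--Rosenblatt and Cram\'er--von Mises tests with Gaussian critical values are then oversized for every L\'evy process with jumps, and they reject the true model with probability tending to one if the fourth moment is infinite. Fitting an ARMA$(p,p-1)$ model restores the level under the condition on $\ell$.
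\end{abstract}

\noindent\emph{Keywords:} Box--Pierce test, composite hypothesis, empirical spectral process, fourth cumulant, goodness-of-fit test, MCARMA process, weak ARMA process, Whittle estimator

\section{Introduction}

Goodness-of-fit tests in the frequency domain, such as the Grenander--Rosenblatt test and the Cram\'er--von Mises test, measure the accumulated deviation of the periodogram from a hypothetical spectral density. In practice the hypothesis is a parametric family, and the density is fitted to the same data. We study the effect of this fit when the data are sampled from a continuous-time model with jumps.

Let $L$ be a $d$-dimensional L\'evy process with Gaussian covariance $\Sigma_G$ and L\'evy measure $\nu$. For $A\in\R^{r\times r}$, $B\in\R^{r\times d}$ and $C\in\R^{m\times r}$, consider the stationary solution of
\begin{equation}\label{model}
dX(t)=AX(t)\,dt+B\,dL(t),\qquad Y(t)=CX(t).
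\end{equation}
Fix $\Delta>0$ and write $X_k=X(k\Delta)$ and $Y_k=Y(k\Delta)$. The periodogram of $Y_1,\dots,Y_n$, corrected by their mean $\overline Y$, is
\[
I_n(\omega)=\frac1{2\pi n}\mathbf y(\omega)\mathbf y(\omega)^H,\qquad
\mathbf y(\omega)=\sum_{k=1}^n(Y_k-\overline Y)e^{-ik\omega}.
\]

Fasen-Hartmann and Mayer \cite{FM} proved functional central limit theorems for the empirical spectral process of this model, centered at the true spectral density, when $\E\|L(1)\|^4<\infty$. Their limit is the sum of two independent Gaussian processes. The first is the limit for a Brownian driver. The second is generated by a random matrix whose covariance is the fourth cumulant of the sampled noise. It makes the critical values depend on $\nu$. In general it cannot be removed by passing to autocorrelations, because Bartlett's formula fails for sampled processes (Cohen and Lindner \cite{CL}, Niebuhr and Kreiss \cite{NK}).

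Let $\hf_n$ be the Whittle fit to $I_n$ within a parametric family. Our object is the \emph{fitted empirical spectral process}
\begin{equation}\label{fitted}
\hE_n(t)=\sqrt n\int_0^t\big(\hf_n(\omega)^{-1}I_n(\omega)-Id_m\big)\,d\omega,\qquad t\in[0,\pi].
\end{equation}
If $L$ is a Brownian motion, $\hE_n$ converges to a Gaussian process $\hE$. We ask: \emph{for which L\'evy processes does $\hE_n$ converge to this same limit?}

The answer involves the smoothness of $Y$ and the condition
\begin{equation}\label{M}
\lim_{x\to\infty}\frac{\ell(x^2)}{\ell(x)}=1,\qquad\text{where }\ \ell(x)=\tr\Sigma_G+\int_{\|y\|\le x}\|y\|^2\,\nu(dy).
\end{equation}
Every process with finite variance satisfies \eqref{M}. For univariate CARMA$(p,q)$ models we answer the question for all L\'evy processes with a logarithmic moment, which is the usual condition for stationarity. The behavior of $\hE_n$ is as follows.
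\begin{center}
\begin{tabular}{l|l|l}
driving process & $q=p-1$ & $q<p-1$\\\hline
Brownian motion & limit $\hE$ & limit $\hE$\\
jumps, $\E L(1)^4<\infty$ & limit $\hE$ & extra term of rank $p-q-1$\\
$\E L(1)^4=\infty$, \eqref{M} holds & limit $\hE$ & divergence\\
\eqref{M} fails & no convergence to $\hE$ & divergence
\end{tabular}
\end{center}
The column $q=p-1$ is a special case of our main theorem, which is multivariate.

For linear processes driven by their own i.i.d.\ innovations, the fourth cumulant affects only the scale. Residual autocorrelations were treated by Box and Pierce \cite{BP} and McLeod \cite{McL}, and the fitted cumulative periodogram by Delgado, Hidalgo and Velasco \cite{DHV}. Anderson \cite{An} showed that a finite variance suffices for the standardized spectral distribution function. Stable-like noise leads to other rates and limits \cite{DR,KM}. A sampled state space model, however, is in general a \emph{weak} ARMA process: its innovations are uncorrelated but dependent \cite{SS}. For weak ARMA processes Francq, Roy and Zako\"ian \cite{FRZ} obtained a limit for the residual autocorrelations which depends on the fourth order structure. Boubacar Ma\"inassara and Saussereau \cite{BS} remove this dependence by changing the statistic. Both papers assume more than four moments. We show that for the models \eqref{model} the unmodified statistics of an ARMA$(p,p-1)$ fit have their classical limits, and we find the exact moment condition for the functional limit theorem. The Whittle estimator itself is studied in \cite{FMW}.

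One of our ideas is known in factor analysis. If a covariance matrix is a free parameter, its sample version can take the place of the true value, and normal theory tests then remain valid. This is due to Anderson and Amemiya \cite{AA88,AA90}; see also Browne and Shapiro \cite{BrS}. Here the relevant matrix is not a free parameter, and part of the problem is to decide when the model can absorb it. Condition \eqref{M} plays the role that the domain of attraction of the normal law plays for Student's statistic (Gin\'e, G\"otze and Mason \cite{GGM}), and it is strictly stronger. As far as we know, this characterization is new even for the univariate Ornstein--Uhlenbeck process.

Section~\ref{sec:prel} introduces the models and the parametric families. Section~\ref{sec:main} states the limit theorems, and Section~\ref{sec:tests} applies them to tests. The probabilistic proofs are in Section~\ref{sec:proofs} and the algebraic ones in the Appendix.

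\subsection*{Notation}
We write $\|\cdot\|$ for the Frobenius norm, $G^H$ for the adjoint of $G$, and $z=e^{-i\omega}$. Integrals without limits are taken over $\omega\in[-\pi,\pi]$. The norm $\|g\|_{C^1}=\|g\|_\infty+\|g'\|_\infty$ refers to continuously differentiable $2\pi$-periodic functions. We put $\|\phi\|_*=\sup_{t\in[0,\pi]}\|\int_0^t\phi\,d\omega\|$. Partial integration gives
\begin{equation}\label{pi}
\|g_1\phi g_2\|_*\le\fC\|g_1\|_{C^1}\|g_2\|_{C^1}\|\phi\|_*.
\end{equation}
Here and below, $\fc$ and $\fC$ are positive constants whose values may vary. ``With high probability'' means with probability tending to one as $n\to\infty$.

\section{Preliminaries}\label{sec:prel}

\subsection{State space models}

Put $F=e^{A\Delta}$ and $\Sigma(x)=\Sigma_G+\int_{\|y\|\le x}yy^\top\nu(dy)$, so that $\ell(x)=\tr\Sigma(x)$.

\begin{assumption}\label{A}\mbox{}
\begin{itemize}
\item[(a)] $L$ is not deterministic, $\E\log(1+\|L(1)\|)<\infty$, and $\Sigma(x)/\ell(x)$ converges to a matrix $\Sigma_L$ as $x\to\infty$.
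\item[(b)] The eigenvalues of $A$ lie in the open left half plane, $B$ has rank $d$, and $(C,F)$ is observable, i.e., $CF^jx=0$ for all $j\ge0$ only if $x=0$.
\end{itemize}
\end{assumption}

The convergence in (a) is automatic if $d=1$, and also if $\ell(\infty)<\infty$, which means that $L$ has finite variance. The logarithmic moment guarantees a stationary solution; see \cite{Sato} for background. The sampled process satisfies
\begin{equation}\label{rec}
X_k=FX_{k-1}+N_k,\qquad N_k=\int_{(k-1)\Delta}^{k\Delta}e^{A(k\Delta-u)}B\,dL(u),
\end{equation}
with i.i.d.\ vectors $N_k$. Let $\Phi(\omega)=C(Id_r-Fz)^{-1}$. For a real symmetric $r\times r$ matrix $W$ define
\[
f[W]=\frac1{2\pi}\Phi W\Phi^H,\qquad \cS(W)=\int_0^\Delta e^{Au}We^{A^\top u}\,du .
\]
Expanding $\Phi$ shows that
\begin{equation}\label{acf}
\int e^{ih\omega}f[W]\,d\omega=CF^hPC^\top,\quad h\ge0,\qquad\text{where }P-FPF^\top=W .
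\end{equation}
We set
\[
\Sigma_N=\cS(B\Sigma_LB^\top),\qquad f=f[\Sigma_N],\qquad \cV=\{f[W]:W=W^\top\}.
\]
If the variance is finite, the spectral density of $(Y_k)$ is $\ell(\infty)f$. The finite-dimensional space $\cV$ describes how this density changes with the covariance matrix of $N_k$.

\subsection{Parametric families}

The hypothesis is $\cF=\{\tau f_\theta:\tau>0,\ \theta\in\Theta\}$, where $\Theta\subset\R^l$ is compact.

\begin{assumption}\label{B}\mbox{}
\begin{itemize}
\item[(B1)] $f_\theta=\frac1{2\pi}\Phi_\theta\Sigma_\theta\Phi_\theta^H$ with $\Phi_\theta=C_\theta(Id_r-F_\theta z)^{-1}$. The real matrices $C_\theta$, $F_\theta$ and $\Sigma_\theta=\Sigma_\theta^\top$ are continuously differentiable on an open set containing $\Theta$. Each $F_\theta$ has spectral radius less than one, and each $f_\theta(\omega)$ is positive definite.
\item[(B2)] $\tau f_\theta=f$ for exactly one pair $(\tau_0,\theta_0)$, and $\theta_0$ is an interior point of $\Theta$.
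\item[(B3)] The functions $f,\partial_1f_{\theta_0},\dots,\partial_lf_{\theta_0}$ are linearly independent.
\end{itemize}
\end{assumption}

Let $\cK$ be the real Hilbert space of square integrable functions $\phi$ on $[-\pi,\pi]$ with Hermitian $m\times m$ values and $\phi(-\omega)=\overline{\phi(\omega)}$. Its scalar product is
\[
\langle\phi_1,\phi_2\rangle=\frac1{4\pi}\int\tr(f^{-1}\phi_1f^{-1}\phi_2)\,d\omega .
\]
The functions in (B3) span the tangent space $\cT\subset\cK$. Let $\Pi$ be the orthogonal projection onto $\cT$.

A \emph{Whittle fit} to a nonzero, nonnegative definite $\phi\in\cK$ is a minimizer $\hf=\widehat\tau f_{\widehat\theta}$ of the Whittle function $\int[\tr(g^{-1}\phi)+\log\det g]\,d\omega$ over $g\in\cF$. It exists, and
\begin{equation}\label{tau}
\widehat\tau=\frac1{2\pi m}\int\tr(f_{\widehat\theta}^{-1}\phi)\,d\omega .
\end{equation}
In \eqref{fitted}, $\hf_n=\widehat\tau_nf_{\widehat\theta_n}$ is any measurable Whittle fit to $I_n$; we put $\hf_n=f$ if $I_n=0$. The process $\hE_n$ does not change when $I_n$ is multiplied by a positive number. Finally, define
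\[
(\Lambda\phi)(t)=\int_0^tf^{-1}(\phi-\Pi\phi)\,d\omega,\qquad \hE(t)=\sum_{j\ge1}\xi_j(\Lambda e_j)(t),
\]
where $(e_j)$ is an orthonormal basis of $\cK$ and the $\xi_j$ are independent standard normal variables. We use a continuous version of $\hE$; one is constructed in Section~\ref{sec:suff}. Its law depends only on $f$ and $\cT$.

\begin{definition}
The family $\cF$ is \emph{saturated} if it contains a neighborhood of $f$ in $\cV$.
\end{definition}

\section{The functional central limit theorem}\label{sec:main}

Convergence in distribution refers to $C([0,\pi],\C^{m\times m})$. We first record what a linearization gives under four moments.

\begin{theorem}\label{thm:four}
Let Assumptions \ref{A} and \ref{B} hold and $\E\|L(1)\|^4<\infty$. Then $\hE_n\tod\hE+R$, where $R=\Lambda f[W^*]$. Here $W^*$ is a centered Gaussian symmetric matrix, independent of $\hE$, with
\begin{equation}\label{Wstar}
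\Var\tr(GW^*)=\frac1{\ell(\infty)^2}\int_0^\Delta\!\!\int_{\R^d}\big(x^\top B^\top e^{A^\top u}Ge^{Au}Bx\big)^2\nu(dx)\,du,\qquad G=G^\top.
\end{equation}
\end{theorem}

The matrix $W^*$ corresponds to the matrix $W_0^*$ of \cite{FM}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A} and \ref{B} hold and let $\cF$ be saturated. Then
\[
\hE_n\tod\hE\qquad\text{if and only if}\qquad\lim_{x\to\infty}\frac{\ell(x^2)}{\ell(x)}=1 .
\]
\end{theorem}

The mechanism can be described briefly. Up to scale, the periodogram is $f[\widehat\Sigma_n]$ plus a term made of products $N_jN_k^\top$ with $j\ne k$, where $\widehat\Sigma_n$ is the sample covariance matrix of the unobserved noise. Only $\widehat\Sigma_n$ involves fourth moments, and it may converge arbitrarily slowly. But a saturated family contains $f[\widehat\Sigma_n]$ exactly, so we can linearize the fit around this random point. Conversely, if \eqref{M} fails, then along a subsequence a few large jumps carry a non-negligible share of the quadratic variation. They enlarge $\hf_n$, but they are too far apart to contribute products with each other. The variance of $\hE_n$ is then too small.

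\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] Suppose $d=1$ and $\nu(dx)=|x|^{-3}(\log|x|)^{-\beta}dx$ for $|x|>2$. The variance is finite if and only if $\beta>1$, while \eqref{M} holds if and only if $\beta\ge1$. For every $\beta$, the function $\ell$ is slowly varying.
\item[(b)] Without the fit, four moments are necessary. If $\ell(\infty)<\infty$, Lemma~\ref{lem:exp} shows that $\sqrt n\int\tr(I_n/\ell(\infty)-f)\,d\omega$ differs by a tight term from $\sqrt n\tr(O(\widehat\Sigma_n-\Sigma_N))$, where $O=\sum_{j\ge0}(CF^j)^\top CF^j$ is positive definite. This normalized i.i.d.\ sum is tight only if $\E\|N_1\|^4<\infty$.
\item[(c)] When the variance is finite, the proof of sufficiency works for any i.i.d.\ noise in \eqref{rec}: one truncates $N_k$ instead of the jumps.
\item[(d)] We do not identify the possible limits when \eqref{M} fails.
\end{itemize}
\end{remark}

Whether a continuous-time family is saturated depends on $CB$. Note that $v^\top Y(t)$ is absolutely continuous in $t$ when $v^\top CB=0$. To exclude aliasing we use the strip
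\[
\mathbb S=\{s\in\C:\operatorname{Re}s<0,\ |\operatorname{Im}s|<\pi/\Delta\}.
\]

\begin{proposition}\label{prop:sat}
Let Assumptions \ref{A} and \ref{B} hold.
\begin{itemize}
\item[(a)] Let $d=m$, let $\Sigma_L$ and $CB$ be invertible, and put $K=Id_r-B(CB)^{-1}C$. Suppose that the zeros of the system, i.e., the eigenvalues of $KA$ on $\ker C$, have negative real parts. If $\cF$ contains $f[\cS(\widetilde B\widetilde B^\top)]$ for all $\widetilde B$ near $B\Sigma_L^{1/2}$, then $\cF$ is saturated.
\item[(b)] Let each $f_\theta$ be the spectral density of a sampled model \eqref{model} with continuously differentiable coefficients $A_\theta,B_\theta,C_\theta$ and a standard Brownian driver. Let the eigenvalues of $A$ and of all $A_\theta$ lie in $\mathbb S$. Suppose that $v^\top CB=0$ and $v^\top Ce^{Au}Bx\neq0$ for some $v\in\R^m$, $u>0$ and $x\in\operatorname{supp}\nu$. Then $\cF$ is not saturated, and in Theorem~\ref{thm:four} we have $R\ne0$ almost surely.
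\end{itemize}
\end{proposition}

The last hypothesis in (a) says that $B$ and $\Sigma_L$ are not restricted. Thus (a) covers multivariate Ornstein--Uhlenbeck models, and minimum phase MCARMA$(p,p-1)$ models with an invertible leading moving average coefficient. All three models simulated in \cite{FM} satisfy its conditions on $CB$ and on the zeros.

In the univariate case we can say exactly how much of the cumulant survives.

\begin{assumption}\label{Cc}
$m=d=1$ and $r=p>q\ge0$. The set $\Theta$ is a compact set of pairs $(a,b)$ of coprime monic real polynomials of degrees $p$ and $q$, where the zeros of $a$ lie in $\mathbb S$ and those of $b$ have negative real parts. The function $f_{(a,b)}$ is the spectral density of the sampled CARMA process with transfer function $b/a$ and a standard Brownian driver. The triple $(A,B,C)$ is a minimal realization of $b_0/a_0$ for an interior point $(a_0,b_0)$ of $\Theta$. The process $L$ is not deterministic, and $\E\log(1+|L(1)|)<\infty$.
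\end{assumption}

\begin{theorem}\label{thm:carma}
Let Assumption \ref{Cc} hold.
\begin{itemize}
\item[(a)] If $q=p-1$, then $\hE_n\tod\hE$ if and only if \eqref{M} holds.
\item[(b)] If $q<p-1$ and $\E L(1)^4<\infty$, then
\[
\hE_n\tod\hE+\sqrt\kappa\,R_1,\qquad \kappa=\ell(\infty)^{-2}\int_\R x^4\,\nu(dx).
\]
Here $R_1$ is a centered Gaussian process independent of $\hE$. Its law does not depend on $L$, and its support has dimension $p-q-1$.
\item[(c)] If $q<p-1$ and $\E L(1)^4=\infty$, then $\int_0^\pi\hE_n(t)^2dt\topr\infty$.
\item[(d)] Let $q<p$ be arbitrary, and replace $\cF$ by the ARMA$(p,p-1)$ spectral densities with free innovation variance. Let their coefficients range over a compact set of causal and invertible models which has the coefficients of $f$ in its interior. This family satisfies Assumption~\ref{B} and is saturated. Hence its fitted process converges to the corresponding $\hE$ if and only if \eqref{M} holds.
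\end{itemize}
\end{theorem}

\section{Goodness-of-fit tests}\label{sec:tests}

The fitted Grenander--Rosenblatt and Cram\'er--von Mises statistics are
\[
\frac1{\sqrt m}\sup_{t\in[0,\pi]}|\tr\hE_n(t)|\qquad\text{and}\qquad\frac1m\int_0^\pi(\tr\hE_n(t))^2dt .
\]
Fix one of them and a level $\alpha\in(0,1)$. Define $\hE^\theta$ like $\hE$, with $f_\theta$ and the tangent space at $\theta$ in place of $f$ and $\cT$. Let $c_\alpha(\theta)$ be the $(1-\alpha)$-quantile of the same functional of $\hE^\theta$. It can be computed without any knowledge of $\nu$. Let $\alpha_n$ be the probability that the statistic exceeds $c_\alpha(\widehat\theta_n)$.

\begin{theorem}\label{thm:test}\mbox{}
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:main} and \eqref{M}, $\alpha_n\to\alpha$.
\item[(b)] In the setting of Theorem~\ref{thm:carma}(b), $\alpha_n$ converges to a strictly increasing function of $\kappa$, which equals $\alpha$ at $\kappa=0$ and tends to one as $\kappa\to\infty$.
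\item[(c)] In the setting of Theorem~\ref{thm:carma}(c), $\alpha_n\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
We use standard facts on Gaussian measures \cite{Bo}. Through the isometries $\phi\mapsto f_\theta^{-1/2}\phi f_\theta^{-1/2}$, all processes $\tr\hE^\theta$ can be built from one isonormal process. Then $\tr\hE^\theta$ plus an independent Gaussian process of finite rank equals a fixed Brownian motion with variance $2\pi mt$. By Anderson's inequality, $c_\alpha$ is bounded, so Theorem~\ref{thm:carma}(c) gives (c).

By (B3), the finite rank part is continuous in probability at $\theta_0$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous and strictly increasing distribution function on $[0,\infty)$. Hence $c_\alpha$ is continuous at $\theta_0$. Under \eqref{M}, Lemmas~\ref{lem:lin} and~\ref{lem:exp} give $\widehat\theta_n\topr\theta_0$. This proves (a) and the convergence in (b).

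Almost surely, $R_1$ is a nonzero element of the Cameron--Martin space of $\hE$. Given $R_1$, the probability that $\hE+uR_1$ lies in the acceptance region is therefore analytic in $u$. It is nonincreasing for $u\ge0$ by Anderson's inequality, equals $1-\alpha$ at zero, and tends to zero. So it is strictly decreasing.
\end{proof}

For $h\ge1$ define the residual autocorrelations in the frequency domain, and the associated directions in $\cK$, by
\[
\widehat\varrho_n(h)=\frac1{2\pi}\int\cos(h\omega)\tr(\hf_n^{-1}I_n)\,d\omega,\qquad u_h(\omega)=2\cos(h\omega)f(\omega).
\]
We have $\sqrt n\,\widehat\varrho_n(h)=\pi^{-1}\int_0^\pi\cos(h\omega)\,d\tr\hE_n(\omega)$ and $\langle u_h,u_k\rangle=m\delta_{hk}$. Partial integration and continuous mapping give the following.

\begin{corollary}\label{cor:bp}
If $\hE_n\tod\hE$, then any finite number of the variables $\sqrt n\,\widehat\varrho_n(h)$ converge jointly to centered Gaussian variables with covariances $m\delta_{hk}-\langle\Pi u_h,u_k\rangle$.
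\end{corollary}

In Theorem~\ref{thm:carma}(d) these are the covariances for an ARMA process with independent innovations \cite{BP,McL}. Thus, for every sampled CARMA process as in Assumption~\ref{Cc} with finite variance, the Box--Pierce statistic $n\sum_{h\le H}\widehat\varrho_n(h)^2$ of the ARMA$(p,p-1)$ fit has its classical limit.

\section{Proofs}\label{sec:proofs}

Assumptions \ref{A} and \ref{B} hold throughout. Put $D(\omega)=\sum_{k=1}^nz^k$ and $\widetilde X_k=X_k-(Id_r-F)^{-1}\overline N$, where bars over sequences denote means over $1\le k\le n$. Then $\widetilde X_k-F\widetilde X_{k-1}=N_k-\overline N$. Multiplying by $z^k$, summing, and subtracting the mean gives
\begin{equation}\label{dft}
\mathbf y=\Phi\sum_{k=1}^n(N_k-\overline N)z^k+\mathbf u,\qquad
\mathbf u=\Phi F(z\widetilde X_0-z^{n+1}\widetilde X_n)-\frac Dn\Phi(0)F(X_0-X_n).
\end{equation}
We will use $\int|D|\,d\omega=O(\log n)$ and $\int|D|^2d\omega=2\pi n$.

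\subsection{Linearization of the Whittle fit at a moving point}

The next lemma is deterministic. By the subsequence principle it also holds with convergence in probability.

\begin{lemma}\label{lem:lin}
Let $\widetilde f_n\in\cF$, let $\phi_n\in\cK$ be nonnegative definite, and suppose that both converge to $f$ in $\|\cdot\|_*$. Let $g_n$ be a Whittle fit to $\phi_n$. Then the parameter of $g_n$ converges to $(\tau_0,\theta_0)$, and
\[
\sup_{t\in[0,\pi]}\Big\|\int_0^t(g_n^{-1}\phi_n-Id_m)\,d\omega-\Lambda(\phi_n-\widetilde f_n)(t)\Big\|=o\big(\|\phi_n-\widetilde f_n\|_*\big).
\]
Moreover, if $\cF$ is saturated, then $\cV\subseteq\cT$.
\end{lemma}

\begin{proof}
Write $\vartheta=(\tau,\theta)$ and $f_\vartheta=\tau f_\theta$, and let $\vartheta_n$ be the parameter of $g_n$. By \eqref{pi} and \eqref{tau}, its first component stays in a compact subset of $(0,\infty)$. The Whittle function of $\phi_n$ converges to that of $f$ uniformly on compact sets. For positive definite $G$ we have $\tr G-\log\det G\ge m$, with equality only for $G=Id_m$. By (B2) the limit has the unique minimizer $\vartheta_0$, so $\vartheta_n\to\vartheta_0$. The same inequality shows that $\widetilde f_n$ is its own Whittle fit. Hence its parameter $\widetilde\vartheta_n$ converges to $\vartheta_0$ as well.

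Put $\delta=\vartheta_n-\widetilde\vartheta_n$, $\eta_n=\phi_n-\widetilde f_n$ and $\dot f_j=\partial_jf_{\vartheta_0}$. Then $g_n-\widetilde f_n=\sum_j\delta_j\dot f_j+o(\|\delta\|)$ uniformly in $\omega$. For large $n$ the minimizer is interior, so
\[
\int\tr\big(g_n^{-1}(\partial_if_{\vartheta_n})g_n^{-1}(\phi_n-g_n)\big)\,d\omega=0\quad\text{for all }i .
\]
The weights converge in $C^1$. By \eqref{pi},
\[
\sum_j\delta_j\langle\dot f_i,\dot f_j\rangle=\langle\dot f_i,\eta_n\rangle+o(\|\delta\|+\|\eta_n\|_*).
\]
Now (B3) gives $\|\delta\|=O(\|\eta_n\|_*)$ and $g_n-\widetilde f_n=\Pi\eta_n+o(\|\eta_n\|_*)$. Insert this in $g_n^{-1}\phi_n-Id_m=g_n^{-1}(\eta_n-(g_n-\widetilde f_n))$ and use \eqref{pi} again.

For the last assertion take $\phi\in\cV$, $\phi_n=f+\phi/n$ and $\widetilde f_n=f$. For large $n$ we have $\phi_n\in\cF$, so $g_n=\phi_n$. Hence $\Lambda\phi=0$, that is, $\phi\in\cT$.
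\end{proof}

\subsection{Proof of Theorem \ref{thm:four} and of sufficiency in Theorem \ref{thm:main}}\label{sec:suff}

Let $\cK_*$ be the completion of $\cK$ under $\|\cdot\|_*$. By \eqref{pi}, $\Lambda$ extends to a bounded operator from $\cK_*$ to $C([0,\pi],\C^{m\times m})$. Let $\Gamma_0,\Gamma_1,\dots$ be independent $r\times r$ matrices with independent standard normal entries. Set
\[
W_0=2^{-1/2}\Sigma_N^{1/2}(\Gamma_0+\Gamma_0^\top)\Sigma_N^{1/2},\qquad W_h=W_{-h}^\top=\Sigma_N^{1/2}\Gamma_h\Sigma_N^{1/2},\quad h\ge1 .
\]

\begin{lemma}\label{lem:exp}
Suppose \eqref{M} holds. Put $x_n=n$ if $\ell(\infty)=\infty$ and $x_n=\infty$ otherwise, and let $\ell_n=\ell(x_n)$. There are random symmetric matrices $\widehat\Sigma_n\topr\Sigma_N$ such that
\[
\zeta_n:=\sqrt n\big(I_n/\ell_n-f[\widehat\Sigma_n]\big)\tod\zeta:=\frac1{2\pi}\sum_{h\ne0}\Phi W_h\Phi^Hz^h\quad\text{in }\cK_*.
\]
If $\E\|L(1)\|^4<\infty$, then jointly $\sqrt n(\widehat\Sigma_n-\Sigma_N)\tod W_0+W^*$, with $W^*$ independent of all $W_h$.
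\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} By \eqref{M} and monotonicity, $\ell$ is slowly varying and $\ell(n^{1/8})/\ell_n\to1$. Slow variation implies
\begin{equation}\label{tail}
\nu(\|y\|>x)\le\sum_{j\ge0}(2^jx)^{-2}\ell(2^{j+1}x)=O(x^{-3/2}).
\end{equation}
So $\E\|N_1\|<\infty$, and with high probability no jump in $(0,n\Delta]$ has norm above $x_n$.

Let $L'$ consist of the Gaussian part and the compensated jumps of norm at most $n^{1/8}$. Let $L''$ consist of the compensated jumps with norm in $(n^{1/8},x_n]$. Let $\varepsilon_k'$ and $\varepsilon_k''$ be the corresponding noise variables in \eqref{rec}, divided by $\sqrt{\ell_n}$, and put $\varepsilon_k=\varepsilon_k'+\varepsilon_k''$. For each $n$ these sequences are centered and i.i.d., and
\begin{equation}\label{moments}
\E\varepsilon_1'\varepsilon_1'^\top\to\Sigma_N,\qquad \E\|\varepsilon_1'\|^4=O(n^{1/4}),\qquad \E\|\varepsilon_1''\|^2\to0 .
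\end{equation}
With high probability, $N_k-\overline N=\sqrt{\ell_n}(\varepsilon_k-\overline\varepsilon)$ for all $k\le n$. Define
\[
\widehat\Sigma_n=\frac1n\sum_{k=1}^n\varepsilon_k\varepsilon_k^\top,\qquad
Z_n(h)=Z_n(-h)^\top=\frac1{\sqrt n}\sum_{k=h+1}^n\varepsilon_k\varepsilon_{k-h}^\top,\quad h\ge1 .
\]
By \eqref{moments}, $\widehat\Sigma_n\topr\Sigma_N$.

\emph{Step 2: boundary terms.} Put $\mathbf e=\sum_{k=1}^n\varepsilon_kz^k$. By \eqref{dft}, with high probability
\[
\mathbf y/\sqrt{\ell_n}=\Phi\mathbf e+\mathbf u_1+\mathbf u_2 .
\]
Here $\mathbf u_1=\Phi(zv_1+z^{n+1}v_2)$ with tight random vectors $v_1,v_2$, and $\|\mathbf u_2\|\le O_\PP(n^{-1/2})|D|$. Thus $\int\|\mathbf u_1+\mathbf u_2\|^2d\omega=O_\PP(1)$. Since $\E\|\mathbf e(\omega)\|\le\fC\sqrt n$, we have $\int\|\mathbf e\|\|\mathbf u_2\|\,d\omega=O_\PP(\log n)$. For $j\in\{1,n+1\}$,
\[
\|z^{-j}\mathbf e\|_*\le\fC\sum_{k=1}^n\frac{\|\varepsilon_k\|}{1+|k-j|}=O_\PP(\log n),
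\]
so $\|\Phi\mathbf e\mathbf u_1^H\|_*=O_\PP(\log n)$ by \eqref{pi}. Expanding $\mathbf e\mathbf e^H$ now yields
\[
\Big\|\zeta_n-\frac1{2\pi}\sum_{h\ne0}\Phi Z_n(h)\Phi^Hz^h\Big\|_*=O_\PP(n^{-1/2}\log n).
\]

\emph{Step 3: finitely many lags.} Fix $H$. Replacing $\varepsilon_k$ by $\varepsilon_k'$ changes $Z_n(1),\dots,Z_n(H)$ by $o(1)$ in mean square. A linear combination of their entries then is a sum of martingale differences $n^{-1/2}\sum_{h\le H}\varepsilon_k'^\top G_h\varepsilon_{k-h}'$. By \eqref{moments}, the sum of the fourth moments is $O(n^{-1/2})$. The sum of the conditional variances is an average of $H$-dependent variables. Its variance is $O(n^{-3/4})$ and its mean tends to $\sum_{h\le H}\tr(G_h\Sigma_NG_h^\top\Sigma_N)$. The martingale central limit theorem gives $(Z_n(h))_{1\le h\le H}\tod(W_h)_{1\le h\le H}$.

Under four moments, $\varepsilon_k=(N_k-\E N_1)/\sqrt{\ell(\infty)}$ does not depend on $n$. The central limit theorem for $H$-dependent sequences then includes $\widehat\Sigma_n$, which is uncorrelated with every $Z_n(h)$. The fourth cumulants of an infinitely divisible vector are the fourth moments of its L\'evy measure. So for symmetric $G$, the variance of $\varepsilon_1^\top G\varepsilon_1$ is $2\tr(G\Sigma_NG\Sigma_N)$ plus the right side of \eqref{Wstar}. This is the variance of $\tr(G(W_0+W^*))$.

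\emph{Step 4: large lags.} Martingale differences $M_k$ with values in $L^4[-\pi,\pi]$ satisfy $\E\|\sum_kM_k\|_4^2\le\fC\sum_k\E\|M_k\|_4^2$ (Pisier \cite{Pi}). Consider one matrix entry,
\[
P(t)=\sum_{H<h\le2H}Z_n(h)[i,j]\frac{e^{-\mathrm iht}}h
=\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_k[i]\sum_{H<h\le2H,\ h<k}\varepsilon_{k-h}[j]\frac{e^{-\mathrm iht}}h .
\]
Apply the inequality to the outer sum, use that $\varepsilon_k$ is independent of the inner sum, and apply it to the inner sum. This gives $\E\|P\|_4^2\le\fC/H$. Since $P^2$ has at most $2H$ frequencies, the Cauchy--Schwarz inequality gives $\|P\|_\infty^2\le\fC\sqrt H\|P\|_4^2$. Summing over dyadic blocks,
\[
\sup_n\E\Big\|\sum_{|h|>H}Z_n(h)z^h\Big\|_*\le\fC H^{-1/4}.
\]
The same bound holds with $W_h$ in place of $Z_n(h)$. Hence $\zeta$ is well defined, and Steps 2 and 3 together with \eqref{pi} complete the proof.
\end{proof}

We next check that
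\begin{equation}\label{ident}
\Lambda(\zeta+f[W_0])\text{ has the law of }\hE .
\end{equation}
For $\phi\in\cK$ put $G=(4\pi)^{-1}\Phi^Hf^{-1}\phi f^{-1}\Phi$ and $G_h=(2\pi)^{-1}\int Gz^hd\omega$. The $G_h$ are real and $G_{-h}=G_h^\top$. The scalar products of $\phi$ with the partial sums of $\zeta+f[W_0]$ converge in mean square to $\tr(G_0W_0)+2\sum_{h\ge1}\tr(G_hW_h)$. Its variance is
\[
2\sum_{h\in\mathbb Z}\tr(G_h\Sigma_NG_{-h}\Sigma_N)=\frac1\pi\int\tr(G\Sigma_NG\Sigma_N)\,d\omega=\langle\phi,\phi\rangle .
\]
Every real linear functional of finitely many values of $\Lambda\eta$ has the form $\langle\phi,\eta\rangle$. This proves \eqref{ident}.

\begin{proof}[Proof of Theorem \ref{thm:four}]
Lemma~\ref{lem:lin} with $\phi_n=I_n/\ell_n$ and $\widetilde f_n=f$ gives
\[
\hE_n=\Lambda\big(\zeta_n+f[\sqrt n(\widehat\Sigma_n-\Sigma_N)]\big)+o_\PP(1).
\]
Now use Lemma~\ref{lem:exp} and \eqref{ident}.
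\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
By saturation, $f[\widehat\Sigma_n]\in\cF$ with high probability. Lemma~\ref{lem:lin} with $\phi_n=I_n/\ell_n$ and $\widetilde f_n=f[\widehat\Sigma_n]$ gives $\hE_n=\Lambda\zeta_n+o_\PP(1)\tod\Lambda\zeta$. Since $\cV\subseteq\cT$, we have $\Lambda f[W_0]=0$, and \eqref{ident} applies.
\end{proof}

\subsection{An expansion without moments}

In this subsection we assume only that $\nu(\|y\|>1)>0$. Let $J_1,\dots,J_M$ be the jumps of norm greater than one in $(0,n\Delta]$, listed in random order. Write the time of $J_i$ as $k_i\Delta-U_i$. Given the Poisson variable $M$, all $J_i,U_i,k_i$ are independent, with $U_i$ uniform on $[0,\Delta)$ and $k_i$ uniform on $\{1,\dots,n\}$. Moreover,
\[
N_k=\mu+\varepsilon_k+\sum_{i:\,k_i=k}e^{AU_i}BJ_i .
\]
Here $\mu$ is a constant. The $\varepsilon_k$ now denote the centered i.i.d.\ contributions of the Gaussian part and the small jumps. They have all moments, covariance $\Sigma_\varepsilon=\cS(B\Sigma(1)B^\top)$, and are independent of the large jumps. We condition on the $\sigma$-field $\cM$ generated by $M$ and all $(J_i,U_i)$, which leaves the $k_i$ random. Put
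\[
Q=n+\sum_i\|J_i\|^2,\quad w_i=\frac{\|J_i\|^2}Q,\quad \Psi_i=\Phi e^{AU_i}B\frac{J_i}{\|J_i\|},\quad\varphi_i=\frac{\Psi_i\Psi_i^H}{2\pi},
\]
\[
\varphi=\frac nQf[\Sigma_\varepsilon]+\sum_iw_i\varphi_i,\qquad \widetilde I=\frac nQI_n,\qquad \widetilde f=\frac nQ\hf_n .
\]
The functions $\varphi_i$ and $\varphi$ lie in a fixed bounded subset of $\cV$. By Assumption~\ref{A}(b),
\begin{equation}\label{lower}
\int\tr\varphi_i\,d\omega=\sum_{j\ge0}\frac{\|CF^je^{AU_i}BJ_i\|^2}{\|J_i\|^2}\ge\fc .
\end{equation}
Let $M_x$ be the number of $i$ with $\|J_i\|>x$. For $x\ge1$ we have $M_x/n\topr\Delta\nu(\|y\|>x)$.

\begin{lemma}\label{lem:jump}
Let $g=g_n\in\cK$ be $\cM$-measurable, with $\|g\|_{C^1}$ bounded by a constant. Then
\[
\sqrt n\int\tr\big(g(\widetilde I-\varphi)\big)\,d\omega=2\sum_{i<j}T_{ij}+\rho_n,
\]
where $\rho_n=O_\PP(1)$, and $\rho_n=o_\PP(1)$ if $\ell(\infty)=\infty$. Given $\cM$, the $T_{ij}$ are centered and uncorrelated, with
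\[
\E[T_{ij}^2\mid\cM]\le2\pi w_iw_j\int\tr(g\varphi_ig\varphi_j)\,d\omega,\qquad
\E\big[|T_{ij}|\bigm|\cM\big]\le\fC\|g\|_{C^1}\sqrt{\frac{w_iw_j}n}.
\]
In particular, the left side of the expansion is $O_\PP(1)$.
\end{lemma}

\begin{proof}
By \eqref{dft}, $\mathbf y=\sqrt Q\,\mathbf s+\Phi\mathbf e+\mathbf u$, where
\[
\mathbf s=\sum_i\sqrt{w_i}\,\Psi_i\,(z^{k_i}-D/n),\qquad\mathbf e=\sum_{k=1}^n(\varepsilon_k-\overline\varepsilon)z^k,\qquad \|\mathbf u\|_\infty=O_\PP(1+\|\overline N\|).
\]
Since $\E z^{k_i}=D/n$, we have $\E[\int\|\mathbf s\|^2d\omega\mid\cM]\le\fC$. We expand
\[
\sqrt n\int\tr(g\widetilde I)\,d\omega=\frac{\sqrt n}{2\pi Q}\int\mathbf y^Hg\mathbf y\,d\omega .
\]

The diagonal part of $\mathbf s^Hg\mathbf s$ contributes $\sqrt n\sum_iw_i\int\tr(g\varphi_i)\,d\omega+O(n^{-1/2}\log n)$. The off-diagonal part is $2\sum_{i<j}T_{ij}$. Here $T_{ij}$ is the real variable obtained from
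\[
\sqrt{nw_iw_j}\,K_{ij}(k_i-k_j),\qquad K_{ij}(h)=\frac1{2\pi}\int\Psi_j^Hg\Psi_i\,z^h\,d\omega,
\]
by centering with respect to both $k_i$ and $k_j$. Such variables are uncorrelated for different pairs. Double centering does not increase the second moment, and it increases the first absolute moment at most fourfold. The two bounds therefore follow from $\PP(k_i-k_j=h\mid\cM)\le1/n$ and
\[
\sum_hK_{ij}(h)^2=2\pi\int\tr(g\varphi_ig\varphi_j)\,d\omega,\qquad\sum_h|K_{ij}(h)|\le\fC\|g\|_{C^1}.
\]

Given $\cM$, the integral $(2\pi)^{-1}\int\mathbf e^H\Phi^Hg\Phi\mathbf e\,d\omega$ is a quadratic form in $\varepsilon_1,\dots,\varepsilon_n$ with bounded operator norm. Its mean is $n\int\tr(gf[\Sigma_\varepsilon])\,d\omega+O(1)$ and its variance is $O(n)$. It supplies the remaining part of $\varphi$, with an error $O_\PP(n/Q)$.

Given the large jumps and their times, the mixed term in $\mathbf s$ and $\mathbf e$ is centered, with variance at most $\fC(n/Q)\int\|\mathbf s\|^2d\omega$. So it is $O_\PP(\sqrt{n/Q})$.

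By the Cauchy--Schwarz inequality, the terms containing $\mathbf u$ are $O_\PP(\delta_n+\delta_n^2)$, where $\delta_n=\sqrt{n/Q}\,(1+\|\overline N\|)$. For every $x\ge1$ we have $\sum_i\|J_i\|\le xM+\sqrt{M_xQ}$, and hence
\[
\delta_n\le O_\PP(x)\sqrt{n/Q}+\fC\sqrt{M_x/n}.
\]
Thus $\delta_n=O_\PP(1)$. If $\ell(\infty)=\infty$, then $Q/n\topr\infty$, and letting $x\to\infty$ gives $\delta_n=o_\PP(1)$.
\end{proof}

The next lemma does not require consistency of $\widehat\theta_n$.

\begin{lemma}\label{lem:close}
Put $V_n=\|\hE_n(\pi)\|+(\int_0^\pi\|\hE_n\|^2dt)^{1/2}$. With high probability $\widetilde f=\widetilde\tau f_{\widehat\theta_n}$ with $\widetilde\tau\in[\fc,\fC]$, and
\begin{align}
\sqrt n\Big|\int\tr\big(g(\widetilde I-\widetilde f)\big)\,d\omega\Big|&\le\fC\|g\|_{C^1}V_n\quad\text{for all }g\in\cK\cap C^1,\label{c1}\\
\sqrt n\,\|\widetilde f-\varphi\|_{C^1}&\le\fC V_n+O_\PP(1).\label{c2}
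\end{align}
\end{lemma}

\begin{proof}
We have $\sum_iw_i\ge M/(n+M)$. By \eqref{lower} and Lemma~\ref{lem:jump} with $g=Id_m$, the integral $\int\tr\widetilde I\,d\omega$ lies in $[\fc,\fC]$ with high probability. Then \eqref{tau} gives the bounds on $\widetilde\tau$. Since $\sqrt n(\widetilde I-\widetilde f)=\widetilde f\,\hE_n'$ on $[0,\pi]$, partial integration gives \eqref{c1}.

Let $\gamma(h)=\sqrt n\int e^{ih\omega}(\widetilde f-\varphi)\,d\omega$. Apply \eqref{c1} and Lemma~\ref{lem:jump} to $g=Ge^{ih\omega}+G^\top e^{-ih\omega}$, with $G$ running through a basis of $\R^{m\times m}$. This gives $\max_{0\le h<2r}\|\gamma(h)\|\le\fC V_n+O_\PP(1)$. By \eqref{acf} and (B1), $(\gamma(h))_{h\ge0}$ satisfies the linear recursion of order $2r$ given by the product of the characteristic polynomials of $F$ and $F_{\widehat\theta_n}$. The companion matrices of these products form a compact set of matrices with spectral radius less than one. Hence
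\[
\|\gamma(h)\|\le\fC e^{-\fc|h|}\max_{0\le k<2r}\|\gamma(k)\|,
\]
and \eqref{c2} follows.
\end{proof}

\subsection{Proof of necessity in Theorem \ref{thm:main}}

Suppose $\hE_n\tod\hE$. We may assume $\ell(\infty)=\infty$. Put
\[
\cB=\{i:w_i>n^{-1/3}\},\qquad w_\cB=\sum_{i\in\cB}w_i,\qquad\varphi_\cB=\sum_{i\in\cB}w_i\varphi_i .
\]

\emph{Step 1: $w_\cB\topr0$.} The sequence $V_n$ is tight. By Lemma~\ref{lem:close}, there is $\fc>0$ such that the event $\Omega_n=\{\varphi(\omega)\ge\fc\,Id_m\text{ for all }\omega\}\in\cM$ has high probability. Define $g_h=(2\pi)^{-1}\cos(h\omega)\varphi^{-1}$ on $\Omega_n$ and $g_h=0$ otherwise. By \eqref{c2}, $\|\widetilde f^{-1}-\varphi^{-1}\|_{C^1}\topr0$. For fixed $h\ge1$, \eqref{c1} and Lemma~\ref{lem:jump} with $g=g_h$ give
\begin{align*}
\sqrt n\,\widehat\varrho_n(h)&=\sqrt n\int\tr\big(g_h(\widetilde I-\widetilde f)\big)\,d\omega+o_\PP(1)\\
&=2\sum_{i<j}T_{ij}+\sqrt n\int\tr\big(g_h(\varphi-\widetilde f)\big)\,d\omega+o_\PP(1).
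\end{align*}
By \eqref{c2} and partial integration, the middle term is bounded by $\Xi_n/h$, where $(\Xi_n)$ is tight and does not depend on $h$.

Since $|\cB|\le n^{1/3}$, the sum over the pairs inside $\cB$ has conditional first absolute moment at most
\[
\fC hn^{-1/2}\Big(\sum_{i\in\cB}\sqrt{w_i}\Big)^2\le\fC hn^{-1/6}.
\]
So we may replace $2\sum_{i<j}T_{ij}$ by the sum $T_n(h)$ over the other pairs. By Corollary~\ref{cor:bp}, $\sqrt n\,\widehat\varrho_n(h)$ has a centered normal limit with variance $m-\langle\Pi u_h,u_h\rangle$. This tends to $m$ as $h\to\infty$, because the $u_h$ are orthogonal with equal norms and $\Pi$ has finite rank. Therefore, with $\xi$ standard normal and for every $x>0$,
\[
\liminf_{h\to\infty}\liminf_{n\to\infty}\E\min(T_n(h)^2,x)\ge\E\min(m\xi^2,x).
\]
Letting $x\to\infty$ gives
\begin{equation}\label{fatou}
\liminf_{h\to\infty}\liminf_{n\to\infty}\E T_n(h)^2\ge m .
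\end{equation}

On the other hand, $\tr(gG_1gG_2)\ge0$ for Hermitian $g$ and nonnegative definite $G_1,G_2$. So Lemma~\ref{lem:jump} gives, on $\Omega_n$,
\begin{align*}
\E[T_n(h)^2\mid\cM]&\le4\pi\int\big[\tr(g_h\varphi g_h\varphi)-\tr(g_h\varphi_\cB g_h\varphi_\cB)\big]\,d\omega\\
&\le m-\fc\int\cos^2(h\omega)\|\varphi_\cB\|^2d\omega,
\end{align*}
where we used $\varphi\le\fC\,Id_m$. Since $\cV$ is finite-dimensional, the Riemann--Lebesgue lemma shows that the last integral is at least $\frac14\int\|\varphi_\cB\|^2d\omega$ for all $h$ beyond a fixed $h_0$. By \eqref{lower}, this is at least $\fc w_\cB^2$. Thus
\[
\E T_n(h)^2\le m-\fc\,\E[w_\cB^2\mathbf 1_{\Omega_n}],\qquad h\ge h_0 .
\]
Comparison with \eqref{fatou} proves the claim.

\emph{Step 2: $\ell$ is slowly varying.} As in \cite{GGM}, we use O'Brien's theorem \cite{OB}: for i.i.d.\ positive variables $\eta_i$, the ratio $\max_{i\le k}\eta_i/\sum_{i\le k}\eta_i$ tends to zero in probability if and only if $\E[\eta_1\mathbf 1_{\{\eta_1\le x\}}]$ is slowly varying.

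Take $\eta_i=\|J_i\|^2$. Step 1 gives $\max_iw_i\topr0$, and $Q/n\topr\infty$. So the ratio tends to zero for the Poisson sample size $M$. For deterministic $k\to\infty$, choose $n$ with $\E M\sim3k/4$. With high probability the first $M$ and the last $M$ among $\eta_1,\dots,\eta_k$ cover the whole sample. The ratio for the whole sample is at most the larger of the ratios for these two subsamples. It therefore tends to zero, and $\ell$ is slowly varying.

\emph{Step 3: \eqref{M} holds.} By \eqref{tail}, with high probability no jump has norm above $n$. Markov's inequality then gives $Q\le n^{1.1}$ with high probability. On this event, every $i$ with $\|J_i\|>n^{0.4}$ belongs to $\cB$. For $0<\beta<1/2$ let $Q_\beta=\sum_i\|J_i\|^2\mathbf 1_{\{\|J_i\|\le n^\beta\}}$. Then $\E Q_\beta\sim n\Delta\ell(n^\beta)$ and $\Var Q_\beta\le n^{2\beta}\E Q_\beta$, so $Q_\beta/\E Q_\beta\topr1$. Hence, with high probability,
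\[
1-w_\cB\le\frac{n+Q_{0.4}}{Q_{0.45}}=\frac{\ell(n^{0.4})}{\ell(n^{0.45})}+o_\PP(1).
\]
By Step 1, $\ell(n^{0.4})/\ell(n^{0.45})\to1$. Monotonicity gives $\ell(x^{1.1})/\ell(x)\to1$. Since $1.1^8>2$, iteration yields \eqref{M}. \qed

\subsection{Proof of Theorem \ref{thm:carma}}

By Lemma~\ref{lem:carma}, Assumptions \ref{A} and \ref{B} hold, and (a) and (d) follow from Theorem~\ref{thm:main}. Put $\phi_u=f[e^{Au}BB^\top e^{A^\top u}]$. These are the functions of Lemma~\ref{lem:span} for the kernel $k(u)=Ce^{Au}B$, and $f=\int_0^\Delta\phi_u\,du$.

(b) By \eqref{Wstar}, $f[W^*]$ has the law of $\sqrt\kappa\int_0^\Delta\phi_u\,d\beta(u)$ for a standard Brownian motion $\beta$. By Lemma~\ref{lem:span}(b), the integral is a nondegenerate Gaussian element of $\cV$. By Lemma~\ref{lem:carma}(a), $\cV$ has dimension $p$, and the kernel $\cV\cap\cT$ of $\Lambda$ on $\cV$ has dimension $q+1$. Theorem~\ref{thm:four} gives the claim.

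(c) Now $\int_{|x|>1}x^4\nu(dx)=\infty$. Choose a bounded linear functional $\lambda$ on $C[-\pi,\pi]$ which vanishes on $\cV\cap\cT$ but not on $\cV$. As $\varphi\in\cV$, Lemma~\ref{lem:carma}(b) gives $|\lambda(\widetilde f)|\le\fC\|\widetilde f-\varphi\|_\infty$. Hence, by \eqref{c2},
\begin{equation}\label{div}
\sqrt n\,|\lambda(\varphi)|\le\fC V_n+O_\PP(1).
\end{equation}
We have $\lambda(f)=0$, and $f[\Sigma_\varepsilon]$ is a multiple of $f$. So $\lambda(\varphi)=\sum_iw_i\psi(U_i)$ with $\psi(u)=\lambda(\phi_u)$. The variable $\psi(U_1)$ is bounded and centered, and it has no atoms by Lemma~\ref{lem:span}(b). For deterministic weights with $\sum_iv_i^2=1$ and $\epsilon\in(0,1)$,
\begin{equation}\label{anti}
\PP\Big(\Big|\sum_iv_i\psi(U_i)\Big|\le\epsilon\Big)\le\sup_{y\in\R}\PP\big(|\psi(U_1)-y|\le\sqrt\epsilon\big)+\fC\sqrt\epsilon .
\end{equation}
Indeed, if some $|v_i|\ge\sqrt\epsilon$, condition on the other summands; otherwise use the Berry--Esseen theorem. The right side of \eqref{anti} tends to zero with $\epsilon$.

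Next, $\sum_iJ_i^4/n\topr\infty$, and $Q\le n+x^2M+(M_x\sum_iJ_i^4)^{1/2}$ for every $x\ge1$. Therefore
\[
\Big(n\sum_iw_i^2\Big)^{-1/2}=\frac Q{(n\sum_iJ_i^4)^{1/2}}\le o_\PP(1)+\sqrt{M_x/n}.
\]
Letting $x\to\infty$ shows $n\sum_iw_i^2\topr\infty$. Conditioning on $M$ and the $J_i$ and applying \eqref{anti}, we obtain $\sqrt n|\lambda(\varphi)|\topr\infty$. By \eqref{div}, $V_n\topr\infty$. Finally, $\hE_n(\pi)=0$ with high probability by \eqref{tau}, because $m=1$. \qed

\appendix
\section{Appendix}

\subsection{Sampled rational spectra}

The map $s\mapsto e^{s\Delta}$ is injective on $\mathbb S$. Hence an exponential polynomial with exponents in $\mathbb S$ which vanishes on $\Delta\mathbb N_0$ vanishes identically.

Let $\mathcal R$ be the linear space of even real rational functions which vanish at infinity and have all poles in $\mathbb S\cup(-\mathbb S)$. For $\rho\in\mathcal R$ put
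\[
\gamma_\rho(t)=\frac1{2\pi}\int_\R e^{ity}\rho(iy)\,dy,\qquad \rho^\Delta(\omega)=\frac1{2\pi}\sum_{h\in\mathbb Z}\gamma_\rho(h\Delta)z^h .
\]
For $t\ge0$, $\gamma_\rho(t)$ is the sum of the residues of $e^{ts}\rho(s)$ in $\mathbb S$. So $\rho\mapsto\rho^\Delta$ is linear and injective.

For a polynomial $a$ write $a^\sharp(s)=a(s)a(-s)$. Let $a$ be real and monic of degree $p\ge1$ with zeros in $\mathbb S$. For $0\le j<p$, the space
\[
\cV_{a,j}=\{(c/a^\sharp)^\Delta:\ c\text{ an even real polynomial},\ \deg c\le2j\}
\]
has dimension $j+1$. Put $\cV_a=\cV_{a,p-1}$. Comparing dimensions shows that $\cV_a$ consists of all even $\phi$ with $\int e^{ih\omega}\phi\,d\omega=y(h\Delta)$, $h\ge0$, for some real solution of $a(d/dt)y=0$.

\begin{lemma}\label{lem:span}
Let $k\ne0$ be a real exponential polynomial with exponents in $\mathbb S$. Let $a$ be the monic polynomial of least degree $p$ with $a(d/dt)k=0$.
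\begin{itemize}
\item[(a)] If $\sum_{h=0}^{p-1}c_hk((j+h)\Delta)=0$ for all $j\ge0$, then all $c_h$ vanish.
\item[(b)] The functions $\phi_u=\frac1{2\pi}|\sum_{j\ge0}k(u+j\Delta)z^j|^2$ belong to $\cV_a$. For each nonzero linear functional $\lambda$ on $\cV_a$, the function $u\mapsto\lambda(\phi_u)$ is real analytic and not constant. In particular, the $\phi_u$ with $u\in[0,\Delta]$ span $\cV_a$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The exponential polynomial $\sum_hc_hk(\cdot+h\Delta)$ vanishes identically. So $\sum_hc_he^{sh\Delta}$ vanishes at every zero of $a$, with at least the same multiplicity. Thus $\sum_hc_hx^h$ has $p$ zeros, counted with multiplicity, and is the zero polynomial.

(b) For $h\ge0$ the Fourier coefficients of $\phi_u$ are $\gamma_u(h)=\sum_{j\ge0}k(u+j\Delta)k(u+j\Delta+h\Delta)$. Hence $\phi_u\in\cV_a$. The coefficients of elements of $\cV_a$ satisfy a common recursion of order $p$. Therefore $\psi(u):=\lambda(\phi_u)=\sum_{h<p}c_h\gamma_u(h)$ for some nonzero vector $(c_h)$. The function $\psi$ is an exponential polynomial, and
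\[
\psi(u)-\psi(u+\Delta)=k(u)\sum_{h<p}c_hk(u+h\Delta).
\]
Both factors on the right are analytic, and by (a) neither vanishes identically. So $\psi$ is not constant.
\end{proof}

\begin{lemma}\label{lem:carma}
Let Assumption \ref{Cc} hold.
\begin{itemize}
\item[(a)] Assumptions \ref{A} and \ref{B} hold, $\cV=\cV_{a_0}$, and $\cV\cap\cT=\cV_{a_0,q}$. If $q=p-1$, then $\cF$ is saturated.
\item[(b)] In the supremum norm, $\dist(g,\cV\cap\cT)\le\fC\dist(g,\cV)$ for all $g\in\cF$.
\item[(c)] The ARMA family in Theorem~\ref{thm:carma}(d) satisfies Assumption \ref{B} and is saturated.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By minimality, $x\mapsto Ce^{At}x$ is a bijection from $\R^p$ onto the solutions of $a_0(d/dt)y=0$. A solution is determined by its values on $\Delta\mathbb N_0$, so $(C,F)$ is observable. Every $x$ equals $PC^\top$ for a symmetric $P$, so \eqref{acf} gives $\cV=\cV_{a_0}$. The controllable companion realization has a positive definite $\Sigma_\theta$ and gives (B1).

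We have $\tau f_{(a,b)}=(\tau b^\sharp/a^\sharp)^\Delta$, where $a^\sharp$ and $b^\sharp$ are coprime. Injectivity of the sampling map and the location of the zeros give (B2). At $(a,b)\in\Theta$, the derivatives in the direction of $a$ and in the direction of $(\tau,b)$ are
\[
\Big(-\frac{b^\sharp\,[\dot a(s)a(-s)+a(s)\dot a(-s)]}{(a^\sharp)^2}\Big)^\Delta
\quad\text{and}\quad
\Big(\frac{\dot b(s)b(-s)+b(s)\dot b(-s)}{a^\sharp}\Big)^\Delta,
\]
with $\deg\dot a<p$ and $\deg\dot b\le q$. If the first function lies in $\cV_a$, then $a^\sharp$ divides the bracket, which must vanish by its degree. As $a(s)$ and $a(-s)$ are coprime, $\dot a=0$. Thus
\begin{equation}\label{trans}
\text{no derivative in a nonzero direction }\dot a\text{ lies in }\cV_a .
\end{equation}
If the second function vanishes, then $\dot b$ is a constant multiple of $b$, and hence zero. So the functions of the second kind fill $\cV_{a,q}$. This proves (B3) and the formula for $\cV\cap\cT$. For $q=p-1$, the inverse function theorem for $(\tau,b)\mapsto\tau f_{(a_0,b)}\in\cV$ gives saturation.

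(b) By homogeneity we may take $g=f_{(a,b)}$. The formula $(b^\sharp/a^\sharp)^\Delta$ defines $f_{(a,b)}$ smoothly also when $a$ and $b$ are not coprime, and $f_{(a_0,b)}\in\cV_{a_0,q}$. It therefore suffices to show $\|a-a_0\|\le\fC\dist(f_{(a,b)},\cV)$ on $\Theta$.

Otherwise there are $(a_j,b_j)\to(a,b)$ in $\Theta$ with $a_j\ne a_0$ and $\dist(f_{(a_j,b_j)},\cV)=o(\|a_j-a_0\|)$. Then $f_{(a,b)}\in\cV$, which forces $a=a_0$. Along a subsequence, $(f_{(a_j,b_j)}-f_{(a_0,b_j)})/\|a_j-a_0\|$ converges to a derivative at $(a_0,b)$ in a nonzero direction $\dot a$. This derivative lies in $\cV$, contradicting \eqref{trans}.

(c) The polynomial $\chi(z)=\det(Id_p-Fz)$ has degree $p$. By Cramer's rule, each element of $\cV$ is $c/|\chi(z)|^2$ with an even trigonometric polynomial $c$ of degree less than $p$. Near $f$, the numerator $c$ is strictly positive. By the Fej\'er--Riesz theorem it is a multiple of the squared modulus of an invertible moving average polynomial, which depends continuously on $c$. This gives saturation.

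The function $\gamma_\rho$ with $\rho=b_0^\sharp/a_0^\sharp$ has minimal polynomial $a_0$ on $t\ge0$. By Lemma~\ref{lem:span}(a), the autocovariances of $f$ satisfy no recursion of order less than $p$. So the moving average polynomial of $f$ is coprime to $\chi$. As $\deg\chi=p$, (B2) and (B3) are the usual identifiability properties of an ARMA model without common factors. The standard state space form of dimension $p$ gives (B1).
\end{proof}

\subsection{Proof of Proposition \ref{prop:sat}}

(a) Put $B_0=B\Sigma_L^{1/2}$. We show that $\widetilde B\mapsto f[\cS(\widetilde B\widetilde B^\top)]\in\cV$ has a surjective derivative at $B_0$. The submersion theorem then gives the claim.

The eigenvalues of $\cS$ have the form $(e^{(s_1+s_2)\Delta}-1)/(s_1+s_2)\ne0$ with eigenvalues $s_1,s_2$ of $A$. So each element of $\cV$ is $f[\cS(W)]$ for a symmetric $W$. The matrix $K$ is the projection onto $\ker C$ along the range of $B_0$. As $KA$ is stable on $\ker C$, the Lyapunov equation
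\[
KAP+P(KA)^\top=KWK^\top
\]
has a symmetric solution with $P=KPK^\top$. The matrix $W'=W-AP-PA^\top$ then satisfies $KW'K^\top=0$. It follows that
\[
W'=B_0\dot B^\top+\dot BB_0^\top\qquad\text{with }\dot B^\top=\tfrac12(CB_0)^{-1}CW'(Id_r+K)^\top .
\]
Finally, $\cS(AP+PA^\top)=FPF^\top-P$ and $PC^\top=0$. By \eqref{acf}, $f[\cS(W)]=f[\cS(W')]$, which is the derivative in the direction $\dot B$.

(b) On $\mathcal R$ define the linear functional $\iota(\rho)=-\lim_{s\to\infty}s^2\rho(s)$. Let $H_\theta(s)=C_\theta(sId_r-A_\theta)^{-1}B_\theta$ and $\rho_\theta(s)=v^\top H_\theta(s)H_\theta(-s)^\top v$. Then $v^\top f_\theta v=\rho_\theta^\Delta$ and $\iota(\rho_\theta)=\|v^\top C_\theta B_\theta\|^2\ge0$. By (B2), injectivity of the sampling map and $v^\top CB=0$, this nonnegative function of $\theta$ vanishes at $\theta_0$. So does its gradient. Hence each $\phi\in\cT$ satisfies $v^\top\phi v=\rho^\Delta$ for some $\rho\in\mathcal R$ with $\iota(\rho)=0$.

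Apply Lemma~\ref{lem:span}(b) to $k(u)=v^\top Ce^{Au}Bx$. The functions $v^\top f[e^{Au}Bxx^\top B^\top e^{A^\top u}]v$, $u\in[0,\Delta]$, span a space $\cV_a$, and this space contains some $\rho^\Delta$ with $\iota(\rho)\ne0$. Therefore $f[e^{Au}Bxx^\top B^\top e^{A^\top u}]\notin\cT$ for some $u\in[0,\Delta]$. By Lemma~\ref{lem:lin}, $\cF$ is not saturated. Under four moments, \eqref{Wstar} shows that the matrix in brackets belongs to the support of $W^*$. So $R$ is a centered Gaussian element with nontrivial support, and $R\ne0$ almost surely. \qed

\end{document}
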